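# A sharp bandwidth threshold for repeated multiplicative bias correction of discrete kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The Jones–Linton–Nielsen bias correction can be applied repeatedly to a discrete kernel estimator of a probability mass function (pmf). We determine when the result stays bounded. To each symmetric, exponentially decaying, uniformly positive definite convolution kernel we attach an index η, which is additive over the coordinates of a product kernel. The corrected estimators are bounded, uniformly in the sample and in the number of corrections, if and only if η < 1. For products of Dirac discrete uniform and Wang–van Ryzin kernels, this says that the bandwidths sum to less than one. Below the threshold, any diverging number of corrections is strongly consistent at fixed bandwidths, for everywhere positive pmfs whose logarithm grows at most polynomially. Above it, for pmfs such as products of two or more geometric laws, the estimate at some empty cell explodes with probability tending to one.

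**Keywords** Bandwidth · Discrete kernel · Maximum principle · Multiplicative bias correction · Product kernel · Stability

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a pmf $f$ on a discrete set $\mathbb T$, and let

$$\hat f(x)=\frac1n\sum_{i=1}^nK(x-X_i)$$

be the discrete kernel estimator, where $K$ depends on a bandwidth $h$. Harfouche et al. (2018) adapted two multiplicative bias correction (MBC) techniques to $\hat f$. One of them, due to Jones et al. (1995) and abbreviated JLN, replaces a pilot estimate $g$ by

$$g(x)\,\frac1n\sum_{i=1}^n\frac{K(x-X_i)}{g(X_i)}. \tag{1}$$

They take $g=\hat f$, and they end by proposing the same correction for product kernels with one bandwidth per coordinate.

The output of (1) can serve as a new pilot. On a finite table without empty cells, each pass gains one power of $h$. Empty cells, however, are the main reason for smoothing discrete data. We therefore ask: *how much smoothing, over how many coordinates, can the correction tolerate before its repetition goes out of control?*

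For symmetric, exponentially decaying, uniformly positive definite convolution kernels, the answer is a single inequality $\eta(K)<1$, and $\eta$ adds up over coordinates. For three of the four kernels of Harfouche et al. (2018), the inequality says that **the kernel changes, on average, fewer than one coordinate of an observation**.

Multistep corrections of continuous densities were considered by Jones et al. (1999) and, in the form of boosting, by Di Marzio and Taylor (2004). For additive corrections in regression, Cornillon et al. (2008) showed that positive definite kernels give a well-behaved iteration. Here positive definiteness is not enough. The weights produced by repeating (1) follow a known algorithm for nonnegative quadratic programming, whose convergence for fixed data is also known (De Pierro 1987; Sha et al. 2007). That convergence does not bound the estimator, which is the product of all the correction factors.

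Our index is built from the pseudo-balayage of potential theory (Fuglede 2016). Zorii (2024) proved that a maximum principle bounds its mass. Maximum principles are known to fail for some product kernels (Arcozzi et al. 2023). To our knowledge, the additive law, the resulting threshold and the bound uniform over all samples and iterations are new.

Section 2 fixes the kernels and assumptions. Section 3 states the results, Sect. 4 illustrates them, and Sect. 5 concludes. The proofs are collected in the Appendix.

## 2 Discrete kernel estimator

Let $\mathbb T$ be a finite product of copies of $\mathbb Z$ (counts) and of cyclic groups $\mathbb Z/m\mathbb Z$ (categories). Write $|x|$ for the sum of the absolute values of the count coordinates of $x$. We use the following notation:

- $Kv(x)=\sum_yK(x-y)v(y)$ and $v(B)=\sum_{x\in B}v(x)$;
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2(\mathbb T)$, and $\delta$ is the unit mass at $0$;
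- $p$ is the empirical pmf and $S$ is its support, so that $\hat f=Kp$.

Unless stated otherwise, we assume:

**A1.** $K$ is a symmetric pmf, and $\sum_zK(z)e^{t|z|}<\infty$ for some $t>0$.

**A2.** There is $\sigma>0$ such that $\langle v,Kv\rangle\ge\sigma\|v\|^2$ for all $v\in\ell^2(\mathbb T)$.

Put $\kappa=K(0)$. By A2, $K\le\kappa$.

Table 1 lists the Dirac discrete uniform (DDU), Wang–van Ryzin (WVR), Li–Racine (LR) and discrete triangular (DT) kernels. We have normalized LR, which only multiplies every estimator below by a constant.

**Table 1** Univariate kernels and their indices

| Kernel | Explicit form | Range | $\eta$ |
|---|---|---|---|
| DDU (Aitchison and Aitken 1976) | $K(0)=1-h$, otherwise $\frac h{m-1}$ | $0<h<\frac{m-1}m$ | $h$ |
| WVR (Wang and van Ryzin 1981) | $K(0)=1-h$, otherwise $\frac{1-h}2h^{\lvert z\rvert}$ | $0<h<1$ | $h$ |
| LR (Racine and Li 2004) | $\frac{1-h}{1+h}h^{\lvert z\rvert}$ | $0<h<1$ | $\frac{2h}{1+h}$ |
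| DT with arm $a\ge1$ (Kokonendji et al. 2007) | proportional to $\{(a+1)^h-\lvert z\rvert^h\}_+$ | $0<h<1$ | below $1$; for $a=1$, $\frac{2\tau(1-\tau)}{1-2\tau^2}$ with $\tau=1-2^{-h}$ |

We shall use the following standard obstacle problem.

**Lemma 1** *Let $D\subset\mathbb T$ and let $b\ge0$ be summable. There is exactly one summable $q\ge0$, vanishing off $D$, such that $Kq\ge b$ on $D$ with equality on $\operatorname{supp}q$. Moreover $q\le b/\kappa$.*

We denote this function by $q[b,D]$. For finite $S$ we write $w_S=q[\mathbf 1_S,S]$.

## 3 Repeated MBC for discrete kernel estimators

### 3.1 Estimators

Set $\tilde f_0=\hat f$, and obtain $\tilde f_{k+1}$ by applying (1) to $g=\tilde f_k$. Thus $\tilde f_1$ is the JLN estimator. Let $r_k=p/\tilde f_k$ on $S$ and $r_k=0$ elsewhere, and put $U_k=Kr_k$. Then

$$\tilde f_k=\hat f\prod_{j<k}U_j,\qquad r_{k+1}U_k=r_k. \tag{2}$$

If $\mathbb T$ is finite, $S=\mathbb T$ and $K=\delta+O(h)$, then $r_{k+1}-1=(I-K)(r_k-1)/U_k$. Hence $\tilde f_k=p+O(h^{k+1})$, which is the motive for repeating the correction.

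### 3.2 The stability index

Define

$$\mu=q[K,\mathbb T\setminus\{0\}],\qquad M=\mu(\mathbb T),\qquad\gamma=\kappa-K\mu(0).$$

Since $\langle\mu,K\mu\rangle=K\mu(0)$, we have $\gamma=\langle\delta-\mu,K(\delta-\mu)\rangle>0$. The *stability index* is

$$\eta=\eta(K)=1-\frac{\kappa(1-M)}{\gamma}.$$

Note that $\eta-1$ and $M-1$ have the same sign.

**Theorem 1** *(i) If $K_1,\dots,K_d$ satisfy A1 and A2, so does their product $K(z)=\prod_jK_j(z_j)$, and*

$$\eta(K)=\eta(K_1)+\dots+\eta(K_d).$$

*(ii) In the stated ranges, the kernels of Table 1 satisfy A1 and A2 and have the indices shown there.*

For DT with a general arm, $\mu$ is symmetric and supported in $[-a,a]$. Its index is therefore given by a quadratic program in $a$ unknowns.

### 3.3 Global property

We first describe what happens for a fixed sample.

**Proposition 1** *Assume A1 and A2. For every sample, $r_k\to w_S$ and $\tilde f_k(x)^{1/k}\to Kw_S(x)$ for all $x$. If $\eta<1$, then $w_S>0$ on $S$, and $\tilde f_k$ converges to $0$ off $S$ and to $p/w_S$ on $S$, where*

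$$\kappa p\le\frac p{w_S}\le\frac{\kappa}{1-\eta}\,p.$$

*Both constants are best possible.*

The main result is uniform over all samples, of all sizes, and over all $k$.

**Theorem 2** *Assume A1 and A2.*

*(i) If $\eta<1$, there are $C<\infty$ and $\theta<1$, depending only on $K$, such that for every sample, every $k$ and every $x$,*

$$\tilde f_k(x)\le C\{p(x)+\theta^k\hat f(x)\}.$$

*In particular $\tilde f_k\le C'\hat f$ with $C'=C(1+1/\kappa)$.*

*(ii) If $\eta\ge1$, the supremum of $\tilde f_k(0)$ over all samples and all $k$ is infinite.*

*(iii) If $\eta>1$, there are a finite set $S_0\not\ni0$ and $\rho>1$ such that every sample with $S=S_0$ satisfies $\tilde f_k(0)\ge n^{-1}\rho^k\hat f(0)>0$ for all $k$.*

Combining Theorems 1 and 2 gives the threshold in terms of the bandwidths.

**Corollary 1** *For a product of DDU, WVR and LR kernels with bandwidths in the ranges of Table 1, the estimators $\tilde f_k$ are uniformly bounded over all samples and all $k$ if and only if*

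$$\sum_{j\ \mathrm{DDU\ or\ WVR}}h_j+\sum_{j\ \mathrm{LR}}\frac{2h_j}{1+h_j}<1.$$

*For $d$ LR coordinates with a common bandwidth, the condition is $h<1/(2d-1)$.*

Each summand equals $1-K_j(0)$, the probability that the kernel changes coordinate $j$.

**Remark 1** A single DT coordinate is stable for all $h<1$. For $h>1$, where A2 may fail, a sample with $S=\{0,a+1\}$ has $r_k\equiv1/\kappa$ on $S$. Then $\tilde f_k(1)=\hat f(1)\{2-(1+a^h)/(a+1)^h\}^k\to\infty$. The univariate DT threshold is thus $h=1$ for every arm.

**Remark 2** A *positive weighting* of a finite $S\subset\mathbb Z^d$ is a positive solution of $\sum_{y\in S}h^{|x-y|}w(y)=1$, $x\in S$, where $0<h<1$. Leinster (2013) showed that one always exists when $d=1$. Kališnik and Lešnik (2026) note a five-point cross in the plane with a negative central weight. Proposition 1 and inequality (5) below show that every finite subset of $\mathbb Z^d$ has a positive weighting if and only if $h<1/(2d-1)$. For necessity, take $S_0=\operatorname{supp}\mu$, which consists of the $2d$ neighbours of $0$.

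### 3.4 Asymptotic properties

The threshold also governs typical samples. In the next theorem the kernel, and hence every bandwidth, is fixed.

**Theorem 3** *Assume A1 and A2, and let $A=\operatorname{supp}f$.*

*(i) Suppose that $\eta<1$ and that $\log\{1/f(x)\}$ grows at most polynomially in $|x|$ on $A$. There is a unique bounded $w_A$, vanishing off $A$, with $Kw_A=1$ on $A$, and it is positive on $A$. Almost surely,*

$$\sum_{x\in A}\Big|\tilde f_k(x)-\frac{f(x)}{w_A(x)}\Big|+\sum_{x\notin A}\tilde f_k(x)\longrightarrow0\qquad\text{as }\min(n,k)\to\infty.$$

*If $A=\mathbb T$, then $w_A\equiv1$ and the limit is $f$.*

*(ii) Suppose that $\eta>1$ and $\mathbb T=\mathbb Z^d$ with $d\ge2$. Suppose that $f>0$ on $\mathbb N^d$ and that $f(x)/f(y)$ is bounded over neighbouring $x,y\in\mathbb N^d$. Then there is $\rho>1$ such that, with probability tending to one as $n\to\infty$, some $x\notin S$ satisfies $\lim_k\tilde f_k(x)^{1/k}\ge\rho$.*

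Part (i) allows any data-driven number of corrections that tends to infinity. Part (ii) covers products of geometric or negative binomial laws.

At the edge of the support the limit in (i) is biased. For $A=\mathbb N$ and the LR kernel, $w_A(0)=1/(1-h)$ and $w_A(x)=1$ for $x\ge1$, so the limit at zero is $(1-h)f(0)$.

### 3.5 Normalization

Renormalizing does not cure an explosion. At every cell with $w_S(x)>0$, $\tilde f_k(x)$ converges to the finite value $p(x)/w_S(x)$. If $Kw_S>1$ somewhere, the total mass diverges, and the renormalized probability of each such cell tends to zero.

### 3.6 A single correction

Let $\Gamma$ be the least constant such that $\tilde f_1\le\Gamma\hat f$ for all samples. Bounds of this type go back to the covering lemma of Devroye and Wagner (1980). Here the constant can be found exactly.

**Proposition 2** *Under A1 and A2, $\Gamma=\langle q,\sqrt K\rangle$ with $q=q[\sqrt K,\mathbb T]$, and $\Gamma$ is multiplicative over the factors of a product kernel. In the ranges of Table 1,*

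$$\Gamma_{DDU}=1+h\,\frac{\sqrt{1-h}-\sqrt{h/(m-1)}}{\sqrt{1-h}+\sqrt{h/(m-1)}},\qquad\Gamma_{LR}=1+\frac{2h}{(1+h)(1+\sqrt h)^2}<\frac54.$$

## 4 Illustrations

The values in this section come from the formulas above, without simulation.

Take two LR coordinates with $h=1/2$, so that $\eta=4/3$, and the four observations $(\pm1,0)$, $(0,\pm1)$. Then $r_k=r_0$ for all $k$, and $U_k(0)=4h/(1+3h^2)=8/7$. At the empty origin, $\tilde f_k(0)=(8/7)^k/18$, which exceeds one from $k=22$ on.

For the travel mode data, with $m=4$, Harfouche et al. (2018) obtained the cross-validated JLN-DDU bandwidth $h\approx0.2065$. At this bandwidth one correction raises no cell by more than $11.3\%$, whatever the sample. A table of four variables smoothed in this way is stable, and a table of five is not.

Table 2 gives the limit in Proposition 1 for their insect longevity data. The iteration is stable, but it does not return to the observed frequencies: the mode moves from day 1 to day 3.

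**Table 2** Limit of repeated correction with the LR kernel, $h=1/2$, $n=82$

| Day | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Observed | 29 | 16 | 22 | 8 | 2 | 4 | 0 | 0 | 1 |
| $w_S$ | 2 | 1 | 1 | 1 | 1 | 5/3 | 0 | 0 | 8/3 |
| $n\lim_k\tilde f_k$ | 14.5 | 16 | 22 | 8 | 2 | 2.4 | 0 | 0 | 0.375 |

## 5 Conclusion

Under A1 and A2, repeated JLN correction is uniformly bounded exactly when the indices of the coordinates sum to less than one. This is an explicit constraint that can be imposed during bandwidth selection.

The constants $C$ and $\theta$ in Theorem 2 come from a compactness argument and are not explicit. At $\eta=1$ we prove unboundedness but give no rate. Asymmetric kernels, and the number of corrections that minimizes the risk, are not treated here.

## Appendix

### Proof of Lemma 1

By A2, $\langle q,Kq\rangle-2\langle b,q\rangle$ has a unique minimizer over the nonnegative $q\in\ell^2$ that vanish off $D$. The stated conditions are its Kuhn–Tucker conditions, which are necessary and sufficient. On $\operatorname{supp}q$ we have $\kappa q\le Kq=b$, so $q$ is summable. □

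### Auxiliary results

**Lemma 2** *Every $r=r_k$ satisfies $0\le r\le1/\kappa$ and*

$$\langle ru,K(ru)\rangle\le\langle ru,u\rangle\qquad(u\in\ell^2). \tag{3}$$

*Proof* On $S$ we have $r=v/g$, where $g=Kv\ge\kappa v$ and $v$ is $p$ or $r_{k-1}$. This gives the first claim. For the second, use the Schur test: for $x,y\in S$,

$$2u(x)u(y)\le u(x)^2\frac{g(y)}{g(x)}+u(y)^2\frac{g(x)}{g(y)}.$$

Multiply by $K(x-y)r(x)r(y)$, sum, and use $K(rg)=g$. □

Put $\Pi u(x)=\sum_z\mu(z)u(x+z)$. By definition, $K\le K\mu+\gamma\delta$, with equality on $\{0\}\cup\operatorname{supp}\mu$. Hence, for every bounded $r\ge0$,

$$Kr(x)\le\Pi Kr(x)+\gamma r(x), \tag{4}$$

with equality if $\operatorname{supp}r\subset x+(\{0\}\cup\operatorname{supp}\mu)$.

Let $S_0\subset\operatorname{supp}\mu$ be finite and let $S=S_0\cup\{0\}$. Equality in (4) gives $Kw_S(0)\ge\mu(S_0)+\gamma w_S(0)$. Since either $w_S(0)=0$ or $Kw_S(0)=1$,

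$$w_S(0)\le\{1-\mu(S_0)\}_+/\gamma. \tag{5}$$

**Lemma 3** *Let $M<1$, and let $r\ge0$ be bounded with $Kr=1$ on $\operatorname{supp}r$. Then $Kr\le M$ off $\operatorname{supp}r$, and $r\ge(1-\eta)/\kappa$ on $\operatorname{supp}r$.*

*Proof* By (4), $\sup Kr\le\max(1,M\sup Kr)$, so $Kr\le1$. Applying (4) again gives $Kr\le M+\gamma r$. Both claims follow, since $(1-M)/\gamma=(1-\eta)/\kappa$. □

The uniform bounds require passing to limits of samples. Let $\Omega$ be the set of sequences $(r_j)_{j\ge0}$ of functions $\mathbb T\to[0,1/\kappa]$ such that $r_{j+1}Kr_j=r_j$ and each $r_j$ satisfies (3). It suffices to impose (3) for finitely supported $u$. Therefore $\Omega$ is compact and metrizable for pointwise convergence. It is invariant under the shift in $j$ and under translations of $\mathbb T$, and it contains the sequence generated by every sample.

We localize with exponential weights, in the spirit of Combes and Thomas (1973) and Gallay and Slijepčević (2001). Let $\phi(x)=e^{-t|x|}$ and $\epsilon=\sum_zK(z)(e^{t|z|}-1)$. By A1 we can fix $t>0$ so small that $3\epsilon<\sigma$. Since $|\phi(x)/\phi(y)-1|\le e^{t|x-y|}-1$, Young's inequality gives, for bounded $u$ and $v$,

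$$|\langle\phi^2u,Kv\rangle-\langle\phi u,K(\phi v)\rangle|\le\epsilon\|\phi u\|\,\|\phi v\|. \tag{6}$$

**Lemma 4** *Let $(r_j)\in\Omega$, let $b$ be bounded, and put $v_j=r_j-b$ and $e_j=r_j-r_{j+1}$. Then*

$$(\sigma-\epsilon)\|\phi v_{j+1}\|^2\le\langle\phi^2v_{j+1},Kv_j\rangle+\langle\phi^2e_j,Kb-1\rangle+2\epsilon\|\phi v_j\|^2. \tag{7}$$

*Proof* Write $[u,v]=\langle\phi u,K(\phi v)\rangle$ and $U_j=Kr_j$. Since $v_j=v_{j+1}+e_j$,

$$\sigma\|\phi v_{j+1}\|^2\le[v_{j+1},v_{j+1}]=[v_{j+1}-e_j,v_j]+[e_j,e_j].$$

We have $e_j=r_{j+1}(U_j-1)$. So (3), applied to $r_{j+1}$ with $u=\phi(U_j-1)$, gives $[e_j,e_j]\le\langle\phi^2e_j,U_j-1\rangle$.

By (6), $[v_{j+1}-e_j,v_j]$ exceeds $\langle\phi^2(v_{j+1}-e_j),Kv_j\rangle$ by at most

$$\epsilon\|\phi(2v_{j+1}-v_j)\|\,\|\phi v_j\|\le\epsilon\big(\|\phi v_{j+1}\|^2+2\|\phi v_j\|^2\big).$$

Add the two bounds and use $U_j-1-Kv_j=Kb-1$. □

**Lemma 5** *Every ergodic shift-invariant probability measure on $\Omega$ is concentrated on one constant sequence $(b,b,\dots)$, with $Kb=1$ on $\operatorname{supp}b$.*

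*Proof* Let $\mathbb E$ denote expectation under the measure, and let $b=\mathbb Er_0$. We first show that $\mathbb EU_0(x)\ge1$ whenever $b(x)>0$.

The event $\{r_0(x)>0\}$ is contained in $\{r_1(x)>0\}$ and has the same probability. It is thus invariant up to a null set, and by ergodicity it has probability one. On this event,

$$\frac1k\sum_{j<k}U_j(x)\ge\Big\{\prod_{j<k}U_j(x)\Big\}^{1/k}=\Big\{\frac{r_0(x)}{r_k(x)}\Big\}^{1/k}\ge\{\kappa r_0(x)\}^{1/k}\to1.$$

Fatou's lemma and stationarity give the claim.

It follows that, at every point of $\mathbb T$,

$$\mathbb E(v_1Kv_0)=\mathbb E(r_1U_0)-b\,\mathbb EU_0=b(1-\mathbb EU_0)\le0.$$

Also $\mathbb Ee_0=0$. Taking expectations in (7) gives $(\sigma-3\epsilon)\mathbb E\|\phi v_0\|^2\le0$. Hence $r_j=b$ almost surely for all $j$, and $bKb=b$. □

### Proof of Theorem 1

Call a summable function $\lambda$ a *certificate* if

- $\lambda\ge0$ off $0$;
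- $K\lambda(0)=0$;
- $K\lambda\ge K$ off $0$, with equality on $\operatorname{supp}\lambda\setminus\{0\}$.

The function $\delta-(\kappa/\gamma)(\delta-\mu)$ is a certificate with total mass $\eta$. It is the only one. Indeed, $K\lambda(0)=0$ forces $\lambda(0)\le0$. With $c=1-\lambda(0)\ge1$, the function $c^{-1}\{\lambda-\lambda(0)\delta\}$ meets the conditions defining $\mu$. So $\lambda=\delta-c(\delta-\mu)$, and $K\lambda(0)=0$ gives $c=\kappa/\gamma$.

(i) A1 is clear. A2 says that the Fourier transform of $K$ is bounded below by a positive constant, and these transforms multiply.

Let $\lambda_j$ be the certificate of $K_j$, and put $\lambda(z)=\sum_j\lambda_j(z_j)\prod_{i\ne j}\delta(z_i)$. Then $\lambda\ge0$ off $0$, and

$$K\lambda(z)=\sum_jK_j\lambda_j(z_j)\prod_{i\ne j}K_i(z_i).$$

The $j$th term is zero if $z_j=0$ and is at least $K(z)$ otherwise. A nonzero point of $\operatorname{supp}\lambda$ has exactly one nonzero coordinate $z_j$, which lies in $\operatorname{supp}\lambda_j$, so $K\lambda=K$ there. Thus $\lambda$ is a certificate, and its mass is $\sum_j\eta(K_j)$.

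(ii) A1 is clear. Let $\Delta$ be the second difference operator, and put $\beta=h/(1-h)^2$ and $\alpha=(1-h)/2$. Comparing Fourier transforms shows that DDU, LR and WVR have the convolution inverses

$$Q_{DDU}=\frac{\delta-\frac h{m-1}\mathbf 1}{1-\frac{mh}{m-1}},\qquad Q_{LR}=\delta-\beta\Delta\delta,\qquad Q_{WVR}=\frac{\delta-(1-\alpha)(I-\alpha\beta\Delta)^{-1}\delta}{\alpha}.$$

Here $(I-\alpha\beta\Delta)^{-1}\delta$ is another LR kernel. In each case $Q$ is symmetric and summable, $Q(\mathbb T)=1$, and $Q\le0$ off $0$. Its Fourier transform lies in $[1,2Q(0)-1]$, which gives A2. The function $\lambda=\delta-\kappa Q$ satisfies $K\lambda=K-\kappa\delta$, so it is a certificate. Hence $\eta=1-\kappa$.

For DT, let $c_l=\Delta K(l)$. Strict concavity of $s\mapsto s^h$ gives $c_l>0$ for $1\le l\le a$. Also $c_{a+1}=K(a)>0$, and $c_l=0$ for $l>a+1$. In Pólya's representation

$$K(z)=\sum_{l\ge1}c_l\,(l-|z|)_+,$$

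every term is positive semidefinite and the first is $c_1\delta$. This gives A2.

Let $S=\operatorname{supp}\mu$, which is finite, and let $U=Kw_S$. If $y\notin\operatorname{supp}w_S$ and $U(y)>0$, then $\Delta U(y)=\sum_zw_S(z)c_{|y-z|}>0$. So $U$ attains its maximum only on $\operatorname{supp}w_S$, where it equals one. Equality in (4) now gives $M\le\Pi U(0)=U(0)<1$.

For $a=1$, $\mu$ has mass $\tau$ at each of $\pm1$. Thus $M=2\tau$ and $\gamma=\kappa(1-2\tau^2)$, which gives the stated index. □

### Proof of Proposition 1

The convergence of $r_k$ is the known result cited in Sect. 1; we include the argument. Let $J(r)=\frac12\langle r,Kr\rangle-r(\mathbb T)$ and $e_k=r_k-r_{k+1}=r_{k+1}(U_k-1)$. By Lemma 2,

$$J(r_k)-J(r_{k+1})=\langle e_k,U_k-1\rangle-\tfrac12\langle e_k,Ke_k\rangle\ge\tfrac12\langle e_k,U_k-1\rangle\ge\tfrac\kappa2\|e_k\|^2.$$

So $e_k\to0$, and every limit point of $r_k$ solves $rKr=r$. By A2 there is at most one solution with each support contained in $S$. A bounded sequence with vanishing increments and finitely many limit points converges.

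If the limit had $Kr(x)<1$ at some $x\in S$, then $r_k(x)$ would grow geometrically, contrary to Lemma 2. Hence the limit is $w_S$. The limit of $\tilde f_k^{1/k}$ follows from (2); if $\hat f(x)=0$, both sides vanish.

Let $\eta<1$. Since $Kw_S\ge1$ on $S$, Lemma 3 shows that $\operatorname{supp}w_S=S$, that $w_S\ge(1-\eta)/\kappa$ on $S$, and that $Kw_S\le M<1$ off $S$. Lemma 1 gives $w_S\le1/\kappa$. This proves the limits and the two bounds. The lower bound is attained by a one-point sample. The upper bound is approached by letting $S_0\uparrow\operatorname{supp}\mu$ in (5). □

### Proof of Theorem 2

(i) The function $G=\Pi Kr_0(0)$ is continuous on $\Omega$. By Lemmas 3 and 5, its integral is at most $M$ under every ergodic measure. By ergodic decomposition, the same holds under every invariant measure.

Fix $\rho\in(M,1)$. We use the standard argument for semi-uniform ergodic theorems (Sturman and Stark 2000). Suppose that arbitrarily long orbit segments had average of $G$ above $\rho$. A weak limit of their empirical measures would be invariant and would give $G$ an integral of at least $\rho$, which is impossible. Since $G$ is bounded and $\Omega$ is translation invariant, there is a constant $c$ such that

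$$\sum_{l\le j<k}\Pi U_j(x)\le\rho(k-l)+c$$

for all samples, all $x$ and all $l\le k$.

Put $\xi=(1-\rho)/(2\gamma)$ and $\theta=e^{-(1-\rho)/2}$. Suppose that $r_j(x)<\xi$ for $l\le j<k$. Then (2), (4) and the inequality $u\le e^{u-1}$ give

$$\tilde f_k(x)\le\tilde f_l(x)\exp\sum_{l\le j<k}\{U_j(x)-1\}\le e^c\theta^{k-l}\tilde f_l(x).$$

If $r_j(x)<\xi$ for all $j<k$, take $l=0$ to get $\tilde f_k(x)\le e^c\theta^k\hat f(x)$.

Otherwise, let $l-1$ be the last index below $k$ with $r_{l-1}(x)\ge\xi$. Since $U_{l-1}\le1/\kappa$, we have $r_l(x)\ge\kappa\xi$. Thus $\tilde f_l(x)\le p(x)/(\kappa\xi)$, and $\tilde f_k(x)\le e^cp(x)/(\kappa\xi)$. This proves the bound. Its last form follows from $\hat f\ge\kappa p$.

(ii) Take a finite $S_0\subset\operatorname{supp}\mu$ and a sample with $S=S_0\cup\{0\}$ and $p(0)\ge1/2$. Then $\tilde f_k(0)\ge1/\{2r_k(0)\}$ and $r_k(0)\to w_S(0)$. Since $M\ge1$, (5) makes $w_S(0)$ arbitrarily small as $S_0\uparrow\operatorname{supp}\mu$.

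(iii) Choose a finite $S_0\subset\operatorname{supp}\mu$ with $\rho:=\mu(S_0)>1$, and let $S=S_0$. Equality in (4) and the weighted arithmetic–geometric mean inequality give

$$U_j(0)\ge\sum_{z\in S_0}\mu(z)U_j(z)\ge\rho\prod_{z\in S_0}U_j(z)^{\mu(z)/\rho}.$$

For $z\in S_0$, using $\hat f\le\kappa$,

$$\prod_{j<k}U_j(z)=\frac{r_0(z)}{r_k(z)}\ge\frac{\kappa p(z)}{\hat f(z)}\ge\frac1n.$$

Multiplying the first display over $j<k$ gives the claim. Finally, $\hat f(0)>0$ because $\operatorname{supp}\mu\subset\operatorname{supp}K$. □

### Proof of Theorem 3

(i) Let finite sets $S$ increase to $A$. By Proposition 1, a pointwise subsequential limit $b$ of $w_S$ vanishes off $A$ and satisfies $Kb=1$ and $(1-\eta)/\kappa\le b\le1/\kappa$ on $A$. The difference $v$ of two bounded solutions satisfies $vKv=0$, so (6) and A2 give $v=0$. Thus $b=w_A$.

Work on the almost sure event that $S\subset A$ for all $n$ and $p\to f$ in $\ell^1$. Take any $n_i,k_i\to\infty$. Along a subsequence, the weights at step $k_i+j$ for sample size $n_i$ converge pointwise for every $j\in\mathbb Z$. Call the limits $r_j$. Every tail of $(r_j)_{j\in\mathbb Z}$ lies in $\Omega$, and $r_j=0$ off $A$. Theorem 2(i) gives $\tilde f_k\le C'$, so $r_j\ge f/C'$ on $A$. Define

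$$H_j=\sum_{x\in A}\phi(x)^2\Big\{r_j(x)-b(x)-b(x)\log\frac{r_j(x)}{b(x)}\Big\}.$$

The terms are nonnegative. Uniformly in $j$, they are at most a constant times $\phi^2\{1+\log(1/f)\}$, which is summable on $A$.

Let $v_j=r_j-b$. On $A$ we have $U_j-1=Kv_j$. Since $\log U_j\le U_j-1$,

$$H_j-H_{j+1}=\sum_A\phi^2\{r_{j+1}(U_j-1)-b\log U_j\}\ge\langle\phi^2v_{j+1},Kv_j\rangle.$$

The term of (7) containing $Kb-1$ vanishes, because $e_j=0$ off $A$. So the bounded nonnegative sequence $L_j=H_j+2\epsilon\|\phi v_j\|^2$ satisfies

$$L_j-L_{j+1}\ge(\sigma-3\epsilon)\|\phi v_{j+1}\|^2.$$

Summing shows that $v_j\to0$ pointwise as $j\to-\infty$. By dominated convergence, $L_j\to0$ as $j\to-\infty$. Being nonincreasing and nonnegative, $L_j$ vanishes identically, and $r_0=b$.

The sequences $n_i,k_i$ were arbitrary, so $\tilde f_k\to f/b$ pointwise on $A$. Off $A$, $\tilde f_k\le C\theta^k\hat f\to0$. Since $\tilde f_k\le C'\hat f$ and $\hat f\to Kf$ in $\ell^1$, the convergence holds in $\ell^1$.

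(ii) Choose a finite $S_0\subset\operatorname{supp}\mu$ with $\mu(S_0)>1$. Then choose a box $B=\{-R,\dots,R\}^d\supset S_0$ so large that

$$\rho:=\mu(S_0)-\kappa^{-1}\sum_{y\notin B}K\mu(y)>1.$$

Call $x$ *bad* if $S\cap(x+B)=x+S_0$. A bad point is not in $S$. At a bad point,

$$\Pi Kw_S(x)-Kw_S(x)=\sum_yw_S(x+y)\{K\mu(y)-K(y)\}\le\kappa^{-1}\sum_{y\notin B}K\mu(y),$$

because the terms with $y\in B$ vanish. Since $\Pi Kw_S(x)\ge\mu(S_0)$, we get $Kw_S(x)\ge\rho$. By Proposition 1, it remains to show that a bad point exists with probability tending to one.

Let $\Lambda$ bound the ratios of $f$ at neighbouring points. Fix $N$, and consider the rays

$$\{(u,\,R+i(2R+1),\,R,\dots,R):u\ge R\},\qquad i=1,\dots,N.$$

For large $n$, $f>1/n$ at the start of each ray, and $f\to0$ along it. Let $x_i$ be the first point of the $i$th ray with $f(x_i)\le1/n$. The boxes $x_i+B$ are disjoint subsets of $\mathbb N^d$, and on them $\Lambda^{-dR-1}\le nf\le\Lambda^{dR}$.

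Their total probability is $O(1/n)$. By the Poisson approximation of the multinomial law, their cell counts are within $o(1)$, in total variation, of independent Poisson variables with means $nf$. Under that Poisson law the events "$x_i$ is bad" are independent. Each has probability at least some $\pi>0$ that depends on neither $n$ nor $N$. The upper limit of the probability of having no bad point is therefore at most $(1-\pi)^N$. Let $N\to\infty$. □

### Proof of Proposition 2

By translation invariance, $\Gamma$ is the supremum over samples of $U_0(0)=\langle r_0,K\rangle$. The function $\sqrt K$ is summable by A1, so $q$ is defined, and $\langle q,Kq\rangle=\langle q,\sqrt K\rangle$.

Let $V=\langle r_0Kq,Kq\rangle$. The Cauchy–Schwarz inequality for the form $\langle\cdot,K\cdot\rangle$, followed by (3), gives $V^2\le V\langle q,Kq\rangle$. Since $K\le(Kq)^2$, we obtain $U_0(0)\le V\le\langle q,\sqrt K\rangle$.

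Conversely, the ordinary Cauchy–Schwarz inequality gives

$$U_0(0)=\sum_S\frac{pK}{Kp}\ge\frac{\langle p,\sqrt K\rangle^2}{\langle p,Kp\rangle}.$$

The right side tends to $\langle q,\sqrt K\rangle$ as the empirical pmf $p$ approaches $q/q(\mathbb T)$ in $\ell^1$.

For a product kernel, the product of the functions $q[\sqrt{K_j},\mathbb T_j]$ meets the conditions of Lemma 1. This gives multiplicativity.

For DDU and LR, write $Q=Q(0)\delta-P$ with $P\ge0$. Then $P(\mathbb T)\le Q(0)$ and $PK\le Q(0)K$. By Cauchy–Schwarz, $P\sqrt K\le Q(0)\sqrt K$. Hence $Q\sqrt K\ge0$, so $q=Q\sqrt K$ and

$$\Gamma=\langle\sqrt K,Q\sqrt K\rangle=1+\frac12\sum_{x,y}P(x-y)\big\{\sqrt{K(x)}-\sqrt{K(y)}\big\}^2.$$

Substituting $Q_{DDU}$ and $Q_{LR}$ gives the two formulas. The bound $5/4$ follows from $2h/(1+h)<\sqrt h$ and $4\sqrt h\le(1+\sqrt h)^2$. □

## References

Aitchison J, Aitken CGG (1976) Multivariate binary discrimination by the kernel method. Biometrika 63:413–420

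Arcozzi N, Mozolyako P, Perfekt KM, Sarfatti G (2023) Bi-parameter potential theory and Carleson measures for the Dirichlet space on the bidisc. Discrete Anal 2023:22

Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun Math Phys 34:251–270

Cornillon PA, Hengartner N, Matzner-Løber E (2008) Recursive bias estimation and $L_2$ boosting. arXiv:0801.4629

De Pierro AR (1987) On the convergence of the iterative image space reconstruction algorithm for volume ECT. IEEE Trans Med Imaging 6:174–175

Devroye LP, Wagner TJ (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann Stat 8:231–239

Di Marzio M, Taylor CC (2004) Boosting kernel density estimates: a bias reduction technique? Biometrika 91:226–233

Fuglede B (2016) Symmetric function kernels and sweeping of measures. Anal Math 42:225–259

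Gallay T, Slijepčević S (2001) Energy flow in formally gradient partial differential equations on unbounded domains. J Dyn Differ Equ 13:757–789

Harfouche L, Adjabi S, Zougab N, Funke B (2018) Multiplicative bias correction for discrete kernels. Stat Methods Appl 27:253–276

Jones MC, Linton O, Nielsen JP (1995) A simple bias reduction method for density estimation. Biometrika 82:327–338

Jones MC, Signorini DF, Hjort NL (1999) On multiplicative bias correction in kernel density estimation. Sankhyā A 61:422–430

Kališnik S, Lešnik D (2026) Continuity of magnitude at finite subsets of $\ell_1^N$. arXiv:2609.26560

Kokonendji CC, Senga Kiessé T, Zocchi SS (2007) Discrete triangular distributions and non-parametric estimation for probability mass function. J Nonparametric Stat 19:241–254

Leinster T (2013) The magnitude of metric spaces. Doc Math 18:857–905

Racine JS, Li Q (2004) Nonparametric estimation of regression functions with both categorical and continuous data. J Econom 119:99–130

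Sha F, Lin Y, Saul LK, Lee DD (2007) Multiplicative updates for nonnegative quadratic programming. Neural Comput 19:2004–2031

Sturman R, Stark J (2000) Semi-uniform ergodic theorems and applications to forced systems. Nonlinearity 13:113–143

Wang MC, van Ryzin J (1981) A class of smooth estimators for discrete distributions. Biometrika 68:301–309

Zorii N (2024) On Fuglede's problem on pseudo-balayage for signed Radon measures of infinite energy. arXiv:2406.11874
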